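# Background Multiplexing: Optimal Networks Rely on Pure Noise from Depth Five On

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) showed that SGD makes two-layer ReLU networks learn background features that are uncorrelated with the label, and named this *feature contamination*. We ask whether contamination survives when the background is white Gaussian noise, biases are free, the teacher ignores the background, and optimization is perfect. For fully connected networks, known results say that it does not. We show that the answer changes when weights are shared across patches, and that it changes exactly at depth five. We consider distilling $d$ core features from $P$ patches with weight decay. Up to depth four, optimal students discard the background. From depth five on, as $d,P\to\infty$, *every* near-optimal student has vanishing in-distribution risk, yet does no better than a constant predictor on *every* spatially uniform background. The reason is that noise can serve as a code with which many features share a few neurons. We determine the resulting saving in squared weight norm up to constants: at depth $L\ge5$ it is a factor of $\min\{d,P\}^{1-4/L}$.

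## 1 Introduction

A student network can match a robust teacher in distribution (ID) and fall far behind it out of distribution (OOD). Zhang et al. (2024) observed this when distilling CLIP representations. To explain it, they proved that SGD puts weight on background features even when those features are independent of the label.

Their theorem concerns a two-layer network without biases and a background with positive mean. Such a background can stand in for the missing bias, so one might expect contamination to disappear once biases are added and training converges. Existing theory supports this expectation. Mousavi-Hosseini et al. (2023) showed that strong weight decay removes irrelevant Gaussian inputs from two-layer networks. Tsikouras et al. (2025) extended this to any depth and any $\lambda>0$. They proved that for smooth $g$ and standard Gaussian $\xi$, every second-order stationary point of $\mathbb E\,g(V\xi+b)+\lambda\|V\|_F^2$ has $V=0$.

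That result needs a separate bias for each first-layer pre-activation. The students of Zhang et al. instead apply the same weights to many patches and pool the results. This suggests the following question.

> *With shared weights, can a network be forced to rely on an independent background in order to be optimal?*

### 1.1 Our Results and Implications

We study the distillation task from the numerical experiments of Zhang et al., in which the student must output the vector of core features. Our student is a depth-$L$ ReLU network applied to $P$ patches and averaged. We prove the following.

- **The exact value of noise.** For any fixed relative error, the smallest squared weight norm is $\Theta(d)$ if $L\le4$ and $\Theta(d/\min\{d,P\}^{1-4/L})$ if $L\ge5$. Students that ignore the background need $\Theta(d)$ at every fixed depth (Theorem 4.1).
- **Complete OOD failure.** For $L\ge5$ and any fixed weight decay, all near-optimal students have relative ID error $o(1)$ and relative OOD error at least $1-o(1)$ (Theorems 4.2 and 4.3). This holds even for a shift that preserves the distribution of every individual patch.
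- **Necessity of each ingredient.** Optimal students are free of contamination if $L\le4$, if the first-layer biases are not shared, or if the activations are linear (Theorem 4.4).

Contamination can therefore be a property of the objective itself, and then no improvement of the optimizer removes it.

**Relation to earlier work.** A depth-$L$ linear network needs squared norm $Ld$ to compute the identity on $\mathbb R^d$ (Dai et al., 2021). Jacot (2023) extended this bound to ReLU networks through the Jacobian, Wen and Jacot (2024) treated convolutional networks, and Ongie and Parhi (2026) treated limits of networks. These bounds concern exact representation. We show that with pooling and noise, a small mean-square error permits a polynomially smaller norm.

Our construction borrows the random-sign estimator of sketching (Alon et al., 1999; Charikar et al., 2002), which is also the principle of code-division multiplexing. Related forms of sharing are the superposition of *sparse* features (Elhage et al., 2022) and the multiplexing of inputs by design (Murahari et al., 2022). Injected noise is known to enlarge the expressive power of graph networks (Abboud et al., 2021). In our setting the features are dense, no code is supplied, and the student can already express the teacher exactly.

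## 2 Independent Noise Can Be Useful Even When It Predicts Nothing

An idealized calculation shows the mechanism. Suppose each of $P$ patches sees the same $z\in\mathbb R^d$ and has its own uniformly random $s_t\in\{\pm1\}^d$. Patch $t$ compresses $z$ to the single number $\langle s_t,z\rangle$, carries it through the middle layers, and outputs $s_t\langle s_t,z\rangle$. Then

$$
\mathbb E\,\Big\|\frac1P\sum_{t}s_t\langle s_t,z\rangle-z\Big\|^2=\frac{d-1}{P}\,\|z\|^2 .
$$

When $P\gg d$, pooling recovers all $d$ features, although weight decay charges the middle layers for only one. If all patches have the same signs, the pooled map has rank one. We call this use of the background *background multiplexing*.

A real network faces two obstacles. It cannot multiply, and the signs must reach the decoder through the same narrow layers as the message. We will see that five layers overcome both obstacles and that four do not.

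## 3 A Theoretical Model of Distillation with Shared Weights

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(a)=a_+=\max\{a,0\}$, applied entrywise. The symbol $C\ge1$ denotes a constant that depends only on $L$ and may change between occurrences. We set

$$
\nu=\min\{d,P\},\qquad \beta=\max\{0,\,1-4/L\}.
$$

### 3.1 OOD Generalization Problem Setup

As in Zhang et al., there are $d$ core features and $q$ background features, all orthonormal. We use them as coordinates.

**Definition 3.1 (ID and OOD data).** An input consists of $P$ patches $(z,\xi_1),\dots,(z,\xi_P)$ with $z\sim\mathcal N(0,I_d)$ and $\xi_t\in\mathbb R^q$. The teacher's representation is $z$. The background $\boldsymbol\xi=(\xi_1,\dots,\xi_P)$ is independent of $z$.

- **ID data:** the $\xi_t$ are independent draws from $\mathcal N(0,I_q)$.
- **OOD data:** the background is *uniform*, meaning $\xi_1=\dots=\xi_P$.

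**Remarks on data generation.** The patches are views of one object against varying clutter. The ID background is centered, whitened and uninformative. One OOD example is the blank background $\xi_t=0$. Another draws one vector from $\mathcal N(0,I_q)$ and copies it to all patches, so that each patch keeps its training distribution.

### 3.2 Model and Training

**Model.** The student has depth $L\ge2$ and hidden width $m$:

$$
h_1^t=\sigma(W_1z+V\xi_t+b_1),\qquad h_l^t=\sigma(W_lh_{l-1}^t+b_l)\quad(2\le l\le L-1),
$$

$$
f_\theta(z,\boldsymbol\xi)=W_L\Big(\frac1P\sum_{t=1}^Ph_{L-1}^t\Big)+b_L .
$$

This is a network of $1\times1$ convolutions with global average pooling. We call it *clean* if $V=0$. We assume throughout that $m\ge12d$ and $q\ge d^{1/10}$.

**Training.** Define the risk on a given background, the ID risk, and the cost by

$$
\mathcal R(\theta;\boldsymbol\xi)=\tfrac1d\,\mathbb E_z\|f_\theta(z,\boldsymbol\xi)-z\|^2,\qquad
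\mathcal R_{\rm ID}(\theta)=\mathbb E_{\boldsymbol\xi}\,\mathcal R(\theta;\boldsymbol\xi),
$$

$$
\mathcal C(\theta)=\tfrac1d\Big(\|V\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\Big).
$$

The objective is $\mathcal L=\mathcal R_{\rm ID}+\lambda\,\mathcal C$ with $\lambda>0$, and $\mathcal L^*$ is its infimum. Biases are not penalized.

The best constant predictor has risk $1$. Since $z=\sigma(z)-\sigma(-z)$, the teacher is itself a clean student, with risk $0$ and cost $2L$.

## 4 Main Theoretical Results

**Technical challenges.** To show that *all* near-optimal students fail, we need a lower bound on the risk of arbitrary cheap networks. A pointwise Jacobian bound does not suffice, because a map whose Jacobian has rank one can approximate the identity in mean square. The bound must also separate the four layers that gain nothing from many patches from the $L-4$ layers that do.

**Our approach.** The upper bound is an explicit network that expands a short piece of background into many signs. The lower bounds use the averaged Jacobian and a layer-by-layer covering of the network's image. The results come in four parts, and all proofs are in the appendix.

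***1. The background lowers the cost from depth five on.***

**Theorem 4.1 (Cost of distillation).** *Fix $L\ge2$ and $\varepsilon\in(0,1)$. For all $d$ and $P$,*

$$
\inf\{\mathcal C(\theta):\mathcal R_{\rm ID}(\theta)\le\varepsilon\}=\Theta(\nu^{-\beta}).
$$

*The same infimum over clean students is $\Theta(1)$. The constants depend only on $L$ and $\varepsilon$.*

***2. Cheap students need diverse backgrounds.***

**Theorem 4.2 (Background diversity).** *There is a universal constant $C_0$ with the following property. For $L\ge4$, every $\theta$, and every background in which $\xi_1,\dots,\xi_P$ take at most $Q$ distinct values,*

$$
\mathcal R(\theta;\boldsymbol\xi)\ \ge\ 1-C_0\big(Q^{\beta}\,\mathcal C(\theta)\big)^{2/3}-6/\sqrt d .
$$

For $L\ge5$, a student with the optimal cost $O(\nu^{-\beta})$ thus fails whenever $Q=o(\nu)$.

***3. Every near-optimal deep student fails out of distribution.***

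**Theorem 4.3 (ID and OOD risks).** *Let $L\ge5$ and $\alpha=(L-4)/(2L-2)$. Then $\mathcal L^*\le C(1+\lambda)\nu^{-\alpha}$. Every $\theta$ with $\mathcal L(\theta)\le\delta$ satisfies*

$$
\mathcal R_{\rm ID}(\theta)\le\delta,\qquad
\inf_{\boldsymbol\xi\ \rm uniform}\mathcal R(\theta;\boldsymbol\xi)\ge1-C_0(\delta/\lambda)^{2/3}-6/\sqrt d .
$$

*In particular, fix $L$ and $\lambda$, and let $d,P\to\infty$ at any rates. If $\mathcal L(\theta)-\mathcal L^*\to0$, then*

$$
\mathcal R_{\rm ID}(\theta)\to0,\qquad \inf_{\boldsymbol\xi\ \rm uniform}\mathcal R(\theta;\boldsymbol\xi)\ge1-o(1). \tag{1}
$$

The theorem applies to any training algorithm that reaches a small objective. The OOD bound holds even for the uniform background most favorable to the student.

***4. Depth, sharing and nonlinearity are all necessary.***

**Theorem 4.4 (Clean optima).** *Suppose that one of the following holds:*

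- *(a) $L\le4$;*
- *(b) $P=1$, or each patch is given its own unpenalized first-layer bias;*
- *(c) $\sigma$ is replaced by the identity.*

*Then $\mathcal L^*\le\lambda L$, and every $\theta$ satisfies*

$$
\mathcal L(\theta)\ge\mathcal L^*+\tfrac{\lambda}{d}\|V\|_F^2 . \tag{2}
$$

*Along every minimizing sequence, $V\to0$ and $\limsup\mathcal R(\theta;\boldsymbol\xi)\le\lambda L$ for every fixed background $\boldsymbol\xi$.*

Part (b) is an elementary counterpart, for global minimizers, of the lemma of Tsikouras et al. Part (c) parallels the linear-network theorem of Zhang et al. Part (a) makes the depth threshold exact. With $\lambda=10^{-3}$, for example, optimal students have OOD risk at most $0.004$ at depth four and at least $1-o(1)$ at depth five.

**Extensions to more general settings.**

**Proposition 4.5.** *For $L\ge5$, conclusion (1) remains true under any one of these changes.*

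- *(i) The biases are penalized or removed.*
- *(ii) The hidden layers are circular convolutions with stride one and a fixed kernel size.*
- *(iii) The core coordinates are i.i.d. and symmetric, with unit variance and $\mathbb Ee^{uz_1}\le e^{u^2/2}$ for all $u$. The background coordinates are i.i.d. from any fixed law with finite, nonzero variance.*

After standardizing the core, case (iii) includes the uniform features used numerically by Zhang et al. It also shows that an arbitrarily faint background suffices.

## 5 Background Multiplexing in Practice

We report no experiments, but the theory suggests a test. One can keep the object and the distribution of each background patch fixed, and reduce only the number of distinct background patches. A multiplexing student must deteriorate under this change, although no per-patch statistic detects it.

One existing observation is compatible with this prediction. The distilled ResNet-50 of Zhang et al. is within one point of its teacher on ImageNet, but eleven points behind on ImageNet Sketch, where backgrounds are mostly blank. Sketches differ from photographs in many other ways, so this does not identify the mechanism.

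## 6 Conclusion

**Takeaway 1: Contamination can be required for optimality.** It persists with infinite data, whitened inputs, free biases and a perfectly invariant teacher.

**Takeaway 2: Shallow and fully connected models can give the wrong prediction.** On the same task, they predict a clean student where a five-layer network with shared weights fails completely.

**Takeaway 3: Removing noise is a distribution shift.** A feature with no information about the target may still be essential to how the network computes it.

### 6.1 Limitations and Future Work

Our results concern near-minimizers of the population objective. We do not prove that SGD finds them in polynomial time, and this is the main open question. The separation is asymptotic at fixed $\lambda$, and the constants in our construction are large. The model also gives every patch the same core features and has no skip connections. A residual network carries the identity at no cost, so an analogue for such networks would need a nonlinear teacher, for which the critical depth may differ.

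## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- Adler, R. J. and Taylor, J. E. *Random Fields and Geometry*. Springer, 2007.
- Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- Carl, B. and Stephani, I. *Entropy, Compactness and the Approximation of Operators*. Cambridge, 1990.
- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.
- Dai, Z., Karzand, M., and Srebro, N. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.
- Elhage, N., et al. Toy models of superposition. arXiv:2209.10652, 2022.
- Horn, R. A. and Johnson, C. R. *Topics in Matrix Analysis*. Cambridge, 1991.
- Jacot, A. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023.
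- Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., and Erdogdu, M. A. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.
- Murahari, V., Jimenez, C. E., Yang, R., and Narasimhan, K. DataMUX: Data multiplexing for neural networks. *NeurIPS*, 2022.
- Ongie, G. and Parhi, R. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
- Tsikouras, N., Pantis, Y., Mitliagkas, I., and Tzamos, C. A derandomization framework for structure discovery: Applications in neural networks and beyond. arXiv:2510.19382, 2025.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Wen, Y. and Jacot, A. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. *ICML*, 2024.
- Zhang, T., Zhao, C., Chen, G., Jiang, Y., and Chen, F. Feature contamination: Neural networks learn uncorrelated features and fail to generalize. *ICML*, 2024.

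# Appendix: Proofs of Theoretical Results

Section A constructs the multiplexing student. Section B bounds the averaged Jacobian. Section C proves Theorem 4.2, and Section D derives the remaining results. Section E states the standard tools.

## A The Multiplexing Student

**Proposition A.1.** *Let $L\ge5$, let $K\ge1$, and let $1\le n\le d$ be an integer. There is a student with zero biases such that*

$$
\mathcal R_{\rm ID}\le C\Big(\frac1K+\frac nP\Big),\qquad \mathcal C\le C\,K^{2/L}n^{-\beta}.
$$

If $n$ is below a constant $n_0(L)$, the teacher satisfies these bounds. We therefore assume $n\ge n_0(L)$.

We first build a block for $n$ core features. It uses $k=\lfloor n^{1/(2L)}\rfloor\le q$ background coordinates, which we call the *seed*. Within a block we write $z\in\mathbb R^n$ and $\xi\sim\mathcal N(0,I_k)$.

### A.1 Many Signs from a Short Seed

**Lemma A.2.** *There are $\gamma=\gamma(L)\in(0,1]$ and unit vectors $c_1,\dots,c_n\in\mathbb R^k$ such that the signs $s_i=\operatorname{sgn}\langle c_i,\xi\rangle$ satisfy $G:=\mathbb E[ss^\top]\succeq\gamma I$.*

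*Proof.* Draw the $c_i$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality and a union bound, some outcome has $|\langle c_i,c_j\rangle|\le2\sqrt{(\log n)/k}$ for all $i\ne j$. For $n\ge n_0(L)$ this is at most $n^{-1/(5L)}$.

Let $\Gamma$ be the Gram matrix of the $c_i$, and let $p=10L+1$. The entrywise power $\Gamma^{\circ p}$ has unit diagonal and off-diagonal entries of size at most $n^{-2}$. Hence $\Gamma^{\circ p}\succeq I/2$.

By Grothendieck's identity, $G_{ij}=\frac2\pi\arcsin\Gamma_{ij}$. Thus $G=\sum_{j\text{ odd}}a_j\Gamma^{\circ j}$ with universal coefficients $a_j>0$ that sum to one. Each term is positive semidefinite by Schur's product theorem, so $G\succeq(a_p/2)I$. ∎

### A.2 Encoder and Decoder

Let $S_t(a)=\operatorname{sgn}(a)(|a|-t)_+$, and define

$$
\psi(a,g)=\tfrac12\big(|g+a|-|g-a|\big)=\operatorname{sgn}(g)\,\big(a-S_{|g|}(a)\big).
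$$

The function $\psi$ is odd and 1-Lipschitz in each argument, and $|\psi(a,g)|\le|a|$. It is a combination of the four units $\sigma(\pm a\pm g)$ with coefficients $\pm\frac12$.

Set $g_i=\langle c_i,\xi\rangle$ and $B=Kn^{3/4}$. Each patch computes

$$
M=\sum_{i=1}^n\psi(z_i,Kg_i),\qquad y_j=\psi(M,Bg_j),\qquad F(z,\xi)=G^{-1}y .
$$

**Lemma A.3.** *For independent seeds $\xi_1,\dots,\xi_P$,*

$$
\mathbb E\,\Big\|\frac1P\sum_tF(z,\xi_t)-z\Big\|^2\le\frac{n}{\gamma^2}\Big(\frac{130}{K}+\frac nP\Big).
$$

*Proof.* Given $\xi$, the summands of $M$ are independent, symmetric, and bounded in size by the $|z_i|$. The moment generating function of each is therefore at most $\mathbb E\cosh(uz_i)\le e^{u^2/2}$. It follows that

$$
\mathbb E_zM^2\le n,\qquad \Pr\nolimits_z(|M|>t)\le2e^{-t^2/(2n)}. \tag{3}
$$

Write $M=\langle s,z\rangle-\Delta$ and $y_j=s_jM-e_j$, where

$$
\Delta=\sum_is_iS_{K|g_i|}(z_i),\qquad e_j=s_jS_{B|g_j|}(M).
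$$

Then

$$
\mathbb E_\xi F-z=-G^{-1}\mathbb E_\xi[s\Delta]-G^{-1}\mathbb E_\xi e. \tag{4}
$$

**Part 1: encoder error.** Given $\xi$, the summands of $\Delta$ are independent and centered. The density of $|g_i|$ is at most $1$, and $\mathbb E|z_i|^3\le\sqrt3$. Therefore

$$
\mathbb E\Delta^2=\sum_i\mathbb E(|z_i|-K|g_i|)_+^2\le\sum_i\frac{\mathbb E|z_i|^3}{3K}\le\frac nK .
$$

The coordinates of $G^{-1/2}s$ are orthonormal in $L^2(\xi)$. By Bessel's inequality, $\|G^{-1/2}\mathbb E_\xi[s\Delta]\|^2\le\mathbb E_\xi\Delta^2$. So the first term in (4) has mean square at most $n/(\gamma K)$.

**Part 2: decoder error.** Fix $j$ and reflect the seed by setting $\xi'=\xi-2g_jc_j$. The reflection preserves the law of $\xi$, flips $g_j$, and moves each $g_i$ by at most $2|g_j|$. Let $M'=M(z,\xi')$ and $t=B|g_j|$. Then

$$
\mathbb E_\xi e_j=\tfrac12\,\mathbb E_\xi\big[s_j\big(S_t(M)-S_t(M')\big)\big],
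$$

$$
|S_t(M)-S_t(M')|\le|M-M'|\;\mathbf 1\{\max(|M|,|M'|)>t\}.
$$

Given $\xi$, the difference $M-M'$ is a sum of $n$ independent symmetric variables bounded by $2K|g_j|$. Hence $\|M-M'\|_{L^4(z)}\le3^{1/4}\cdot2K|g_j|\sqrt n$. By (3), the indicator has $L^4(z)$ norm at most $\sqrt2\,e^{-t^2/(8n)}$. The inequalities of Minkowski and Hölder now give

$$
\|\mathbb E_\xi e_j\|_{L^2(z)}\le2K\sqrt n\;\mathbb E\big[|g_j|e^{-B^2g_j^2/(8n)}\big]\le2K\sqrt n\cdot\frac{4n}{B^2}=\frac8K .
$$

So the second term in (4) has mean square at most $64n/(\gamma K)^2$. Together with Part 1, this gives $\mathbb E_z\|\mathbb E_\xi F-z\|^2\le130n/(\gamma^2K)$.

**Part 3: variance.** Since $|y_j|\le|M|$, we have $\mathbb E\|F\|^2\le n^2/\gamma^2$ by (3). The patches are independent given $z$, so the variance of their average contributes at most $n^2/(\gamma^2P)$. ∎

### A.3 Proof of Proposition A.1

We first allow linear units and implement $F$ as follows. The first row counts both $W_1$ and $V$.

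| Layer | Units | Bound on squared norm |
|---|---|---|
| $1$ | $\sigma(\pm z_i\pm Kg_i)$, and linear units $K\sqrt{n/k}\,\xi$ | $9K^2n$ |
| $2$ | linear units $M$ and $(Kn/k)\,\xi$ | $2n$ |
| $3,\dots,L-2$ | linear units: copy $M$, multiply the seed by $k^{-1/2}$ | $2$ each |
| $L-1$ | $\sigma(\pm M\pm Bg_j)$ | $8n$ |
| $L$ | $G^{-1}y$ | $n/\gamma^2$ |

The seed reaches layer $L-1$ with amplitude $Knk^{-(L-2)/2}\ge Kn^{3/4}=B$. Each of the $4n$ units there thus reads $Bg_j$ with a weight vector of norm at most one, which gives the bound $8n$.

Next, replace each linear unit $a$ by the pair $\sigma(a),\sigma(-a)$. This multiplies each squared norm by at most $4$. The result is a ReLU network of width at most $6n$ with no biases, and the product of its squared layer norms is at most $CK^2n^4$.

Rescaling the layers by positive factors with product one does not change the function. We can therefore equalize the layer norms, after which their squares sum to at most $C(K^2n^4)^{1/L}$.

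Finally, cover the $d$ core coordinates by $\lceil d/n\rceil\le2d/n$ sets of size $n$. Run one block on each set in parallel, and delete duplicate outputs. The width is at most $12d$, and the cost is at most $CK^{2/L}n^{4/L-1}$. Summing Lemma A.3 over the blocks gives the risk bound. ∎

## B The Averaged Jacobian

The next lemma averages the Jacobian bound of Jacot (2023). Averaging preserves a Schatten bound only while that bound is convex, and this is where the number four comes from.

**Lemma B.1.** *Let $\bar L=\min\{L,4\}$, and let $\tau_1,\dots,\tau_d$ be the singular values of $A=\mathbb E[f_\theta\,z^\top]$ under the ID law. Then*

$$
d\,\mathcal R_{\rm ID}(\theta)\ge\sum_i(1-\tau_i)^2,\qquad
\sum_l\|W_l\|_F^2\ge L\Big(\sum_i\tau_i^{2/\bar L}\Big)^{\bar L/L}.
$$

*Proof.* The residual $f_\theta-Az$ is orthogonal to every linear function of $z$. Hence $d\,\mathcal R_{\rm ID}\ge\|A-I\|_F^2$. The first claim follows because $\operatorname{tr}A\le\sum_i\tau_i$.

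Since $f_\theta$ is Lipschitz, Gaussian integration by parts gives $A=\mathbb E[\partial_zf_\theta]=W_LJW_1$. Here $J$ is an average of matrices

$$
D_{L-1}W_{L-1}D_{L-2}\cdots W_2D_1,
$$

in which each $D_l$ is diagonal with entries in $\{0,1\}$. The operator, Frobenius and nuclear norms are convex. Consequently:

- if $L=2$, then $\|J\|_{S_\infty}\le1$;
- if $L=3$, then $\|J\|_{S_2}\le\|W_2\|_F$;
- if $L\ge4$, then $\|J\|_{S_1}\le\prod_{l=2}^{L-1}\|W_l\|_F$, by Lemma E.1.

In each case Lemma E.1 yields $\|A\|_{S_{2/\bar L}}\le\prod_{l=1}^L\|W_l\|_F$. The second claim follows from the AM–GM inequality. ∎

## C Background Diversity: Proof of Theorem 4.2

The *Gaussian width* of a set $T$ in a Euclidean space is $w(T)=\mathbb E\sup_{v\in T}\langle\zeta,v\rangle$, where $\zeta$ is standard Gaussian in that space. We say that a map $\Phi$ has *capacity* $\kappa$ if $w(\Phi(\mathbb B))\le r\sqrt\kappa$ for every ball $\mathbb B$ of every radius $r$.

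A linear map $W$ has capacity $\|W\|_F^2$. Precomposition with a 1-Lipschitz map preserves capacity. A sufficient condition for capacity $\kappa$ is that, for all $v$ and all $\eta>0$,

$$
\mathbb E\sup_u\Big[\langle\zeta,\Phi(v+u)-\Phi(v)\rangle-\frac\eta2\|u\|^2\Big]\le\frac{\kappa}{2\eta}. \tag{5}
$$

Indeed, (5) bounds the width by $\eta r^2/2+\kappa/(2\eta)$, whose infimum over $\eta$ is $r\sqrt\kappa$.

Fix the background. We may assume that it takes exactly $Q$ distinct values $\xi^{(a)}$, with frequencies $\pi_a$ that sum to one. Let $o_a=V\xi^{(a)}+b_1$. Let $\mathcal H$ be $(\mathbb R^m)^Q$ with squared norm $\sum_a\pi_a\|v_a\|^2$. Then $f_\theta(\cdot,\boldsymbol\xi)=\Phi_L\circ\dots\circ\Phi_1$, where

$$
\begin{aligned}
\Phi_1(z)&=W_1z\in\mathbb R^m,\\
\Phi_2(v)&=\big(W_2\,\sigma(v+o_a)\big)_a\in\mathcal H,\\
\Phi_l\big((v_a)_a\big)&=\big(W_l\,\sigma(v_a+b_{l-1})\big)_a\in\mathcal H\qquad(3\le l\le L-2),\\
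\Phi_{L-1}\big((v_a)_a\big)&=\textstyle\sum_a\pi_a\,\sigma\big(W_{L-1}\,\sigma(v_a+b_{L-2})+b_{L-1}\big)\in\mathbb R^m,\\
\Phi_L(h)&=W_Lh+b_L .
\end{aligned}
$$

**Lemma C.1.** *The map $\Phi_l$ has capacity $\kappa_l=\|W_l\|_F^2$ for $l\in\{1,2,L-1,L\}$, and capacity $\kappa_l=Q\|W_l\|_F^2$ otherwise.*

*Proof.* The maps $\Phi_1$ and $\Phi_L$ are affine. Each middle map is a 1-Lipschitz map followed by $Q$ diagonal copies of $W_l$. It remains to treat $\Phi_2$ and $\Phi_{L-1}$.

**Part 1: the map $\Phi_2$.** Let $w_j$ be the $j$-th column of $W_2$. The map is a sum of functions of single coordinates, so

$$
\langle\zeta,\Phi_2(v+u)-\Phi_2(v)\rangle_{\mathcal H}=\sum_j\int_0^{u_j}Y_j(x)\,dx,
$$

where

$$
Y_j(x)=\Big\langle\zeta,\big(\mathbf 1\{v_j+x+o_{a,j}>0\}\,w_j\big)_a\Big\rangle_{\mathcal H}.
$$

Each $Y_j(x)$ is a centered Gaussian with variance at most $\|w_j\|^2$. The supremum in (5) is at most

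$$
\sum_j\int_{\mathbb R}\big(\operatorname{sgn}(x)Y_j(x)-\eta|x|\big)_+\,dx .
$$

With $g\sim\mathcal N(0,1)$, the expectation of this sum is at most

$$
\sum_j2\int_0^\infty\mathbb E\big(\|w_j\|g-\eta x\big)_+\,dx=\sum_j\frac{\|w_j\|^2}{2\eta}.
$$

This proves (5) with $\kappa=\|W_2\|_F^2$.

**Part 2: the map $\Phi_{L-1}$.** The inner activation is 1-Lipschitz on $\mathcal H$. It therefore suffices to treat $(v_a)_a\mapsto\sum_a\pi_a\sigma(Wv_a+b)$ with $W=W_{L-1}$. For this map, the supremum in (5) equals

$$
\sum_a\pi_a\sup_{u\in\mathbb R^m}\Big[\big\langle\zeta,\sigma(W(v_a+u)+b)-\sigma(Wv_a+b)\big\rangle-\frac\eta2\|u\|^2\Big].
$$

Compare each bracket with the process $\langle\zeta,Wu\rangle-\frac\eta2\|u\|^2$. The means agree, and the bracket has smaller increments because $\sigma$ is 1-Lipschitz. By Lemma E.2, each expected supremum is at most $\mathbb E\|W^\top\zeta\|^2/(2\eta)=\|W\|_F^2/(2\eta)$. ∎

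**Proof of Theorem 4.2.** Let $\omega=Q^\beta\mathcal C(\theta)$. The claim is trivial if $\omega>1$. If some $W_l=0$, the output is constant and the risk is at least $1$. Assume that neither holds. By AM–GM,

$$
\prod_l\kappa_l=Q^{L-4}\prod_l\|W_l\|_F^2\le(\omega d/L)^L .
$$

We compose coverings, as is done for entropy numbers of operators (Carl and Stephani, 1990). Set $H=\omega^{2/3}d/L$. By Lemma E.3, $\Phi_l$ maps any ball of radius $r$ into at most $e^{c_0H}$ balls of radius $r\sqrt{\kappa_l/H}$. Hence the network maps $\{\|z\|\le2\sqrt d\}$ into at most $\exp(c_0\omega^{2/3}d)$ balls, each of radius at most

$$
2\sqrt d\;\omega^{L/6}\le2\sqrt d\;\omega^{2/3}.
$$

Let $\mathcal S$ consist of their centers and the origin. For every $z$,

$$
\operatorname{dist}(z,\mathcal S)\le\|f_\theta(z,\boldsymbol\xi)-z\|+2\sqrt d\,\omega^{2/3}+\|z\|\,\mathbf 1\{\|z\|^2>4d\}. \tag{6}
$$

When $\|z\|^2>4d$, we have $\|z\|^2\le\frac{4}{9d}(\|z\|^2-d)^2$. Since $\operatorname{Var}\|z\|^2\le2d$, the last term in (6) has $L^2$ norm at most $1$.

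For the left side of (6), note that $\mathbb E\exp(\langle z,c\rangle-\|c\|^2/2)\le1$ for every $c$. Jensen's inequality then gives

$$
\mathbb E\operatorname{dist}(z,\mathcal S)^2=d-2\,\mathbb E\max_{c\in\mathcal S}\big(\langle z,c\rangle-\tfrac12\|c\|^2\big)\ge d-2\log|\mathcal S|\ge d\big(1-2c_0\omega^{2/3}-2/d\big).
$$

Take $L^2$ norms in (6), divide by $\sqrt d$, and use $\sqrt{x_+}\ge x$ for $x\le1$. This yields

$$
\sqrt{\mathcal R(\theta;\boldsymbol\xi)}\ge1-(2c_0+2)\,\omega^{2/3}-3/\sqrt d .
$$

Since $\mathcal R\ge2\sqrt{\mathcal R}-1$, the theorem holds with $C_0=4c_0+4$. ∎

## D Cost, OOD Failure, and Clean Optima

### D.1 Proof of Theorem 4.1

**Upper bounds.** The teacher gives the bound for clean students and for $L\le4$. For $L\ge5$, let $C$ be the constant in Proposition A.1, and take $K=2C/\varepsilon$ and $n=\lfloor\varepsilon\nu/(2C)\rfloor$. If $n\ge1$, the resulting student has risk at most $\varepsilon$ and cost $O(\nu^{-\beta})$. If $n=0$, then $\nu$ is bounded and the teacher suffices.

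**Lower bounds.** Let $\mathcal R_{\rm ID}\le\varepsilon$. We have $\tau^{2/\bar L}\ge1-|1-\tau|$ for all $\tau\ge0$. Lemma B.1 and Cauchy–Schwarz thus give $\sum_i\tau_i^{2/\bar L}\ge d(1-\sqrt\varepsilon)$, and hence

$$
\mathcal C\ge L(1-\sqrt\varepsilon)\,d^{-\beta}. \tag{7}
$$

This proves both lower bounds if $L\le4$ or $d\le144/(1-\varepsilon)^2$.

Otherwise, choose a background with $\mathcal R(\theta;\boldsymbol\xi)\le\varepsilon$. Theorem 4.2 with $Q=P$ gives

$$
\mathcal C\ge\Big(\frac{1-\varepsilon}{2C_0}\Big)^{3/2}Q^{-\beta}.
$$

Together with (7), this proves $\mathcal C=\Omega(\nu^{-\beta})$. A clean student has the same risk on every background, so for it we may take $Q=1$. ∎

### D.2 Proof of Theorem 4.3

Apply Proposition A.1 with $K=\nu^\alpha$ and $n=\lceil\nu^{1-\alpha}\rceil\le d$. The risk is at most $3C\nu^{-\alpha}$. Since $2\alpha/L-(1-\alpha)\beta=-\alpha$, the cost is at most $C\nu^{-\alpha}$. This bounds $\mathcal L^*$.

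If $\mathcal L(\theta)\le\delta$, then $\mathcal R_{\rm ID}\le\delta$ and $\mathcal C\le\delta/\lambda$. Theorem 4.2 with $Q=1$ gives the OOD bound. Conclusion (1) follows because $\mathcal L^*\to0$. ∎

### D.3 Proof of Theorem 4.4

Let $\varphi(\tau)=(1-\tau)^2+\lambda L\tau^{2/L}$. We first show that $\mathcal L^*\le\min_{\tau\ge0}\varphi(\tau)$. Take $V=0$ and $W_l=\tau^{1/L}I_d$, padded with zeros. With linear activations, this student has objective $\varphi(\tau)$.

With ReLU activations, use the biases to add $T>0$ before each activation and to subtract it afterwards. The effective activation is then $\max\{\cdot,-T\}$. As $T\to\infty$, the output tends to $\tau z$ in $L^2$ by dominated convergence. So in all cases $\mathcal L^*\le\min\varphi\le\varphi(1)=\lambda L$.

**Case (a).** Here $\bar L=L$. Lemma B.1 gives

$$
\mathcal L(\theta)\ge\frac1d\sum_i\varphi(\tau_i)+\frac\lambda d\|V\|_F^2\ge\mathcal L^*+\frac\lambda d\|V\|_F^2 .
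$$

**Cases (b) and (c).** Choose $\boldsymbol\xi^0$ with $\mathcal R(\theta;\boldsymbol\xi^0)\le\mathcal R_{\rm ID}(\theta)$. In case (b), add $V\xi_t^0$ to the bias of patch $t$. In case (c), add $\frac1P\sum_tV\xi_t^0$ to $b_1$. Then set $V=0$. The new student computes $f_\theta(\cdot,\boldsymbol\xi^0)$ on every background, and its cost is smaller by $\|V\|_F^2/d$. This proves (2).

**OOD risk.** Along a minimizing sequence the weights stay bounded, and $V\to0$ by (2). For all $z$ and $\boldsymbol\xi$,

$$
\|f_\theta(z,\boldsymbol\xi)-f_\theta(z,0)\|\le\|V\|_F\prod_{l\ge2}\|W_l\|_F\cdot\frac1P\sum_t\|\xi_t\| .
$$

So both $\sqrt{\mathcal R(\theta;\boldsymbol\xi)}$ and $\sqrt{\mathcal R_{\rm ID}(\theta)}$ differ from $\sqrt{\mathcal R(\theta;0)}$ by $o(1)$. The claim follows from $\limsup\mathcal R_{\rm ID}\le\mathcal L^*\le\lambda L$. ∎

### D.4 Proof of Proposition 4.5

**(i)** The student of Proposition A.1 has no biases, and Theorem 4.2 holds for all biases.

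**(ii)** Using only the central tap reproduces Proposition A.1, so $\mathcal L^*\to0$. On a uniform background, all positions carry the same activations. Each convolution then acts as the sum of its tap matrices. By Cauchy–Schwarz, the resulting $1\times1$ network has cost at most the number of taps times the original cost. Apply Theorem 4.2 to it with $Q=1$.

**(iii)** Expanding the moment generating function at zero gives $\mathbb Ez_1^4\le3$, and hence $\mathbb E|z_1|^3\le\sqrt3$. Sections A and C use only these bounds and the assumed properties of $z$. It remains to show that $\mathcal L^*\to0$ for the new background law. Let $\varsigma^2$ be its variance.

Fix $n$ and $K$, and hence $k$. Replace the seed by the standardized sums of $k$ disjoint groups of $\lfloor q/k\rfloor$ background coordinates. The mean is absorbed into $b_1$, and the cost grows by a factor of at most $\max\{1,\varsigma^{-2}\}$.

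Since $q\to\infty$, the new seed converges to $\mathcal N(0,I_k)$ in distribution. It has the same second moments, so it also converges in 2-Wasserstein distance. Each block is a fixed Lipschitz map, so its root mean square error changes by $o(1)$, uniformly in $P$. Therefore

$$
\limsup\mathcal L^*\le C/K+C\lambda\max\{1,\varsigma^{-2}\}K^{2/L}n^{-\beta}.
$$

Let $n\to\infty$ and then $K\to\infty$. ∎

## E Matrix and Probability Lemmas

**Lemma E.1 (Hölder's inequality for Schatten norms; see Horn and Johnson, 1991, Section 3.3).** *Let $\|X\|_{S_p}$ be the $\ell_p$ norm or quasi-norm of the singular values of $X$. If $p,p'\in(0,\infty]$ and $1/r=1/p+1/p'$, then $\|XY\|_{S_r}\le\|X\|_{S_p}\|Y\|_{S_{p'}}$.*

**Lemma E.2 (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3).** *Let $X$ and $Y$ be separable Gaussian processes. Suppose that $\mathbb EX_u=\mathbb EY_u$ and $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$. Then $\mathbb E\sup_uX_u\le\mathbb E\sup_uY_u$.*

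**Lemma E.3 (Sudakov minoration; Vershynin, 2018, Section 7.4).** *There is a universal constant $c_0$ such that, for every $\rho>0$, any bounded subset $T$ of a Euclidean space can be covered by at most $\exp(c_0\,w(T)^2/\rho^2)$ balls of radius $\rho$.*
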